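# ON THE MALLOWS–AKAIKE CRITERION WITH FINITE VARIANCE ERRORS AND THE SZEGŐ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is fitted by least squares with the first $N$ trigonometric functions or Legendre polynomials, and $N\in\{1,\ldots,n\}$ is selected by the Mallows–Akaike criterion. The $n$ observation points are drawn from a density $\varrho$. The errors are i.i.d. with zero mean and known finite variance; no further moment is assumed. If $\varrho$ satisfies the Szegő condition, we prove that the selection is asymptotically optimal in probability, for the error at the observation points and every regression function outside the fitted spaces. If a density violates the condition, then an arbitrarily small contamination of it and a suitable error law make this error exceed any prescribed null sequence along a subsequence, even for the zero regression function. Thus the Szegő condition characterizes the densities for which optimality under all finite variance errors is stable under contamination.

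2020 *Mathematics Subject Classification*: Primary 62G08; Secondary 42C05.
*Key words and phrases*: least squares, order of regression, $C_p$ criterion, leverage, maximal inequality, Szegő condition.

**1. Introduction.** Suppose that we observe $y_i=f(x_i)+\eta_i$, $i=1,\ldots,n$, where $f$ is a real Borel function on $[a,b]$. The points $x_i$ are independent with density $\varrho$. The errors $\eta_i$ are i.i.d., independent of the points, with $E\eta_i=0$ and $E\eta_i^2=\sigma^2\in(0,\infty)$. Let $V_N$ be spanned by the first $N$ functions of one of two systems: $1,\cos x,\sin x,\cos 2x,\ldots$ on $[0,2\pi]$, or the Legendre polynomials on $[-1,1]$. For $N\le n$ the least squares estimator $\widehat f_N\in V_N$ is almost surely unique [9, Lemma 2.2]. Put

$$d_N=\frac1n\sum_{i=1}^n(f(x_i)-\widehat f_N(x_i))^2,\qquad s_N=\frac1n\sum_{i=1}^n(y_i-\widehat f_N(x_i))^2 .$$

The Mallows–Akaike criterion [4] selects

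$$\widehat N=\arg\min_{1\le N\le n}\Big(s_N+2\sigma^2\frac Nn\Big).$$

We call it *asymptotically optimal*, for a given density and error law, if

$$d_{\widehat N}\Big/\min_{1\le N\le n}d_N\to1\quad\text{in probability}\tag{1}$$

for every $f$ which is not $\varrho$-a.e. equal to an element of some $V_N$.

Popiński [9] recommends this rule in the present model, because the minimized expression has mean $Ed_N+\sigma^2$. That identity needs only two moments and holds whatever the density, but it concerns one $N$ at a time. We ask for which densities two moments are enough for (1). The answer involves the *Szegő condition*

$$\int_0^{2\pi}\log\varrho(x)\,dx>-\infty,\qquad\text{respectively}\qquad\int_{-1}^1\frac{\log\varrho(x)}{\sqrt{1-x^2}}\,dx>-\infty.\tag{2}$$

Asymptotic optimality was proved by Shibata [10] for normal errors and by Li [3] for arbitrary nested models under an eighth moment. Polyak and Tsybakov [8] treated series estimators with equidistant points. Baraud [1] obtained oracle inequalities under moment conditions of order higher than two, and Peng [7] did so for Mallows averaging under a fourth moment. We know of no earlier result that obtains (1) from the variance alone, or connects it with (2). In the theory of orthogonal polynomials, (2) is the hypothesis of the Máté–Nevai–Totik theorem [6] on the limit of Christoffel functions of a fixed measure. Here we need a maximal inequality for the empirical measure, up to the interpolation order $N=n$.

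Section 2 compares the criterion with the prediction error. In Section 3 we prove the maximal inequality and deduce that (2) implies asymptotic optimality. In Section 4 we prove a converse: given a density $\varrho_0$ and $0<\gamma<1$, optimality holds for all densities $\varrho\ge(1-\gamma)\varrho_0$ and all error laws as above only if $\varrho_0$ satisfies (2).

**2. The criterion, the prediction error and the leverages.** Let $H_N$ be the orthogonal projection of $\mathbb R^n$ onto $\{(v(x_i))_{i\le n}:v\in V_N\}$. Almost surely it has rank $N$. Its diagonal entries, the *leverages*, are

$$h_i^N=\max_v\ |v(x_i)|^2\Big/\sum_{l=1}^n|v(x_l)|^2,\tag{3}$$

where $v$ may range over the complex span of $V_N$. Identify $f$ with $(f(x_i))_{i\le n}$ and put

$$b_N=\|f-H_Nf\|^2,\qquad q_N=\|H_N\eta\|^2,\qquad z_N=\langle\eta,f-H_Nf\rangle .$$

Then $b_N$ is nonincreasing, $q_N$ is nondecreasing, and $L_N:=nd_N=b_N+q_N$. The order $\widehat N$ minimizes

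$$\Gamma_N:=ns_N+2\sigma^2N-\|\eta\|^2=L_N+2z_N+2(\sigma^2N-q_N).\tag{4}$$

LEMMA 2.1. *For fixed $0<\varepsilon<1$ and $\sigma$, the variables $Z_\varepsilon=\max_{N\le n}(|z_N|-\varepsilon L_N)_+$ are bounded in probability, uniformly in $n$, $f$, $\varrho$ and the error law.*

Proof. Condition on the points. Let $\beta_r=(1+\varepsilon^2)^r$. Divide the orders into block $0$, where $b_N\le1$, and blocks $r\ge1$, where $\beta_{r-1}<b_N\le\beta_r$. Let $N_r$ be the least element of a nonempty block $r$. For $N$ in that block,

$$|z_{N_r}-z_N|=|\langle H_N\eta,(H_N-H_{N_r})f\rangle|\le\sqrt{q_N(\varepsilon^2b_N+1)}\le\frac\varepsilon2L_N+\frac1{2\varepsilon}.$$

Also $L_N\ge b_N\ge(\beta_r-1)/2$. Hence $|z_N|-\varepsilon L_N\le|z_{N_r}|-\varepsilon\beta_r/4+1/\varepsilon$. Since $Ez_{N_r}^2\le\sigma^2\beta_r$,

$$P(Z_\varepsilon>z+1/\varepsilon)\le\sum_{r\ge0}\frac{\sigma^2\beta_r}{(z+\varepsilon\beta_r/4)^2},$$

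which tends to zero as $z\to\infty$. ∎

By (4) we have $\Gamma_{\widehat N}\ge-\frac32L_{\widehat N}-2Z_{1/4}$ and $\Gamma_N\le\frac32b_N-\frac12q_N+2\sigma^2N+2Z_{1/4}$. Therefore

$$3L_{\widehat N}\ge q_N-4\sigma^2N-3b_N-8Z_{1/4}\qquad\text{for every }N\le n.\tag{5}$$

To treat both systems together we pass to the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalized Lebesgue measure $\mu$. In the trigonometric case let $\theta_i=x_i$ and $w=2\pi\varrho$. In the Legendre case let $\theta_i=\pm\arccos x_i$, with independent fair signs, and $w(\theta)=\pi\varrho(\cos\theta)|\sin\theta|$; the space $V_N$ becomes that of the even trigonometric polynomials of degree less than $N$. In both cases the $\theta_i$ are i.i.d. with law $w\,d\mu$, and (2) says that

$$S:=-\int\log w\,d\mu\in[0,\infty]$$

is finite. We write $D_m(x)=m^{-1}\sum_{k=0}^{m-1}e^{\mathrm ikx}$, so that $F_m=m|D_m|^2$ is the Fejér kernel. The letter $C$ denotes absolute constants.

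**3. A maximal inequality and asymptotic optimality.** Assume throughout this section that $S<\infty$. Let

$$p_t(x)=\sum_{k\in\mathbb Z}e^{-t|k|}e^{\mathrm ikx}=\sum_{k\in\mathbb Z}\frac{2t}{t^2+(x+2\pi k)^2}$$

be the Poisson kernel. Put $u(x,t)=u_t(x)=(p_t*w)(x)$ and $u_0=w$. The function $u$ is positive and harmonic for $t>0$. Moreover, $tu_t(x)$ increases and $u_t(x)/t$ decreases with $t$.

The first lemma distributes the Szegő integral over the scales of $u$. For a related use of the Poisson extension see Bessonov and Denisov [2].

LEMMA 3.1. *Let $t_j=2^{-j}$, $\varepsilon_j=3\cdot2^j/n$ and $J=\lceil\log_2n\rceil$. Then*

$$\sum_{j=0}^J\Big(1-\int\frac{w}{u_{t_j}+\varepsilon_j}\,d\mu\Big)\le C(1+S).$$

Proof. Put

$$\beta_s=\frac{s|\nabla u(\cdot,s)|}{u_s},\qquad B(s)=\int\beta_s^2\,d\mu,\qquad\Lambda(s)=\int\log u_s\,d\mu .$$

Since $\Delta\log u=-|\nabla u|^2/u^2$, we have $\Lambda''(s)=-B(s)/s^2$. Both $\Lambda$ and $\Lambda'$ vanish at infinity, and $\Lambda\ge-S$ by Jensen's inequality. Thus $\Lambda'(t)=\int_t^\infty B(s)s^{-2}ds$ and $\int_t^\infty(s-t)B(s)s^{-2}ds\le S$. It follows that

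$$\int_0^\infty B(s)\frac{ds}s\le S,\qquad\sum_jt_j\Lambda'(t_j)\le2S.\tag{6}$$

Next, let $\Psi\ge0$ be subharmonic in the upper half-plane and $2\pi$-periodic in $x$. We claim that for $0\le s\le t$,

$$\int u_s\Psi(\cdot,t)\,d\mu\le C\int_{t/2}^{3t/2}\int u_\tau\Psi(\cdot,\tau)\,d\mu\,\frac{d\tau}\tau.\tag{7}$$

Indeed, the sub-mean value property gives

$$\Psi(x,t)\le\frac4{\pi t^2}\int_{t/2}^{3t/2}\int_{-t/2}^{t/2}\Psi(x+h,\tau)\,dh\,d\tau .$$

Now (7) follows from Fubini's theorem and the bounds

$$\int_{-t/2}^{t/2}u_s(y-h)\,dh\le Ct\,u_{s+t}(y)\le4Ct\,u_\tau(y).$$

Fix $t$ and let $g(s)=\int(u_s/u_t)\,d\mu$. This function is continuous on $[0,t]$, with $g(t)=1$ and $g'(t)=\Lambda'(t)$. Harmonicity and integration by parts give

$$g''(s)=-\int\frac{\partial_xu_s\,\partial_xu_t}{u_t^2}\,d\mu,$$

so that

$$s|g''(s)|\le\frac1t\Big(\int\frac{u_s}{u_t}\beta_s^2\,d\mu\Big)^{1/2}\Big(\int\frac{u_s}{u_t}\beta_t^2\,d\mu\Big)^{1/2}.$$

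The first integral is at most $(t/s)B(s)$. For the second apply (7) to $\Psi=|\nabla u|^2/u^3$, whose logarithm is subharmonic. This gives the bound $C\bar B(t)$, where $\bar B(t)=\int_{t/2}^{3t/2}B(\tau)\,d\tau/\tau$. By Taylor's formula,

$$1-g(0)\le t\Lambda'(t)+\int_0^ts|g''(s)|\,ds\le t\Lambda'(t)+C\int_0^t\Big(\frac st\Big)^{1/2}(B(s)+\bar B(t))\frac{ds}s .$$

Summing over $t=t_j$ and using (6), we obtain

$$\sum_{j=0}^J\Big(1-\int\frac w{u_{t_j}}\,d\mu\Big)\le CS.\tag{8}$$

Finally, $\Psi=1/u-1/(u+\varepsilon)$ is a convex function of $u$ and hence subharmonic. By (7) with $s=0$ and Jensen's inequality,

$$\int w\Big(\frac1{u_t}-\frac1{u_t+\varepsilon}\Big)d\mu\le C\sup_{\tau>0}\int\frac\varepsilon{u_\tau+\varepsilon}\,d\mu\le C\int\frac\varepsilon{w+\varepsilon}\,d\mu .$$

Since $\varepsilon_J\le6$, we have $\sum_{j\le J}\varepsilon_j/(w+\varepsilon_j)\le C(1+\log^+(1/w))$. Also $\int\log^+(1/w)\,d\mu\le S+1$. Together with (8) this proves the lemma. ∎

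In the next proof we test (3) with the Dirichlet kernel, as Máté and Nevai [5] did for Christoffel functions. We then compare the resulting lower bound with the total mass, a device described in [11, Section 14].

THEOREM 3.1. *Let $\varrho$ satisfy (2), and let $\zeta_1,\ldots,\zeta_n$ be nonnegative, integrable, i.i.d. and independent of the points. Then for all $n$ and $z>0$,*

$$P\Big(\max_{N\le n}\frac1N\sum_{i=1}^nh_i^N\zeta_i>z\Big)\le C(1+S)\frac{E\zeta_1}z .$$

Proof. For $m\ge1$ let $k_i^m$ be the leverages of $\operatorname{span}\{e^{\mathrm ik\theta}:0\le k<m\}$ at $\theta_1,\ldots,\theta_n$. They are nondecreasing in $m$, and $\sum_ik_i^m\le m$. Multiplication by an exponential does not change the ratio in (3), so $h_i^N\le k_i^{2N}$ for both systems. The test function $D_m(\cdot-\theta_i)$ gives

$$\frac{k_i^m}m\ge\Big(\sum_{l=1}^nF_m(\theta_i-\theta_l)\Big)^{-1}.$$

Let $r=e^{-t_j}$ and $\pi_m=(1-r)^2mr^{m-1}$. Then $\sum_m\pi_m=1$, and a comparison of Fourier coefficients shows that $\sum_m\pi_mF_m=p_{t_j}$. By Jensen's inequality,

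$$\alpha_{ij}:=\sum_{m\ge1}\pi_m\frac{k_i^m}m\ \ge\ v_{ij}:=\Big(\sum_{l=1}^np_{t_j}(\theta_i-\theta_l)\Big)^{-1},\qquad\sum_i\alpha_{ij}\le1.$$

Keeping only the terms $m\ge2^{j+1}$, we get $\alpha_{ij}\ge\frac12e^{-2}t_j\,k_i^{2^{j+1}}$. Hence $h_i^N/N\le4e^2\alpha_{ij}$ for $2^{j-1}<N\le2^j$, and

$$\max_{N\le n}\frac1N\sum_ih_i^N\zeta_i\le4e^2\Big(\max_{j\le J}\sum_iv_{ij}\zeta_i+\sum_{j\le J}\sum_i(\alpha_{ij}-v_{ij})\zeta_i\Big).\tag{9}$$

We have $p_t(0)=\coth(t/2)\le3/t$ for $t\le1$. Jensen's inequality, applied conditionally on $\theta_1$, therefore yields

$$nEv_{1j}\ge\int\frac w{u_{t_j}+\varepsilon_j}\,d\mu .$$

By Lemma 3.1, the double sum in (9) has mean at most $C(1+S)E\zeta_1$. It is nonnegative, so Markov's inequality applies to it.

For the remaining maximum, divide $\mathbb T$ into its $2^j$ dyadic arcs. For an arc $I$ containing sample points, let $\bar\zeta_I$ be the average of the $\zeta_i$ with $\theta_i\in I$. Since $p_t(x)\ge1/(21t)$ for $|x|\le2\pi t$,

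$$\sum_iv_{ij}\zeta_i\le21X_j,\qquad X_j=2^{-j}\sum_{I\text{ occupied}}\bar\zeta_I .$$

We now argue as in Doob's proof of the strong law of large numbers. Let $\mathcal F_j$ be generated by $\theta_1,\ldots,\theta_n$ and the unordered collections $\{\zeta_i:\theta_i\in I\}$, with $I$ of level $j$. These $\sigma$-fields increase. If $I'$ is an occupied half of $I$, exchangeability gives $E(\bar\zeta_{I'}\mid\mathcal F_j)=\bar\zeta_I$. Thus $X_j$ is a nonnegative supermartingale with $EX_0=E\zeta_1$, and $P(\max_jX_j>z)\le E\zeta_1/z$. ∎

LEMMA 3.2. *Under (2), for $0<\varepsilon<1$ the variables*

$$Y_\varepsilon=\max_{N\le n}(|q_N-\sigma^2N|-\varepsilon\sigma^2N)_+$$

*are bounded in probability, uniformly in $n$.*

Proof. Fix $\alpha>0$ and put $\delta=\varepsilon/10$. Let $\zeta_i=\eta_i^2\mathbf 1\{|\eta_i|>A\}$. By Theorem 3.1 we can choose $A$, independently of $n$, so that $E\zeta_1\le\delta\sigma^2$ and

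$$P\Big(\sum_ih_i^N\zeta_i\le\delta\sigma^2N\text{ for all }N\le n\Big)\ge1-\alpha .$$

Given the points, the variable

$$q_N-\sum_ih_i^N\zeta_i=\sum_ih_i^N(\eta_i^2-\zeta_i)+\sum_{i\ne l}(H_N)_{il}\eta_i\eta_l$$

has mean $(\sigma^2-E\zeta_1)N$ and variance at most $(A^4+2\sigma^4)N$. Apply Chebyshev's inequality at the grid points $\min(n,\lceil(1+\delta)^r\rceil)$, $r\ge0$. We find $N_0$, independent of $n$, such that with probability at least $1-2\alpha$,

$$|q_N-\sigma^2N|\le2\delta\sigma^2N\qquad\text{at all grid points }N\ge N_0 .$$

For some $N_1$ independent of $n$, every $N\in[N_1,n]$ lies between two such grid points whose ratio is at most $1+2\delta$. By monotonicity of $q_N$, on the same event $|q_N-\sigma^2N|\le\varepsilon\sigma^2N$ for all these $N$. On this event, therefore, $Y_\varepsilon\le q_{\min(n,N_1)}+\sigma^2N_1$. The last expression has mean at most $2\sigma^2N_1$. ∎

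THEOREM 3.2. *For the trigonometric or Legendre system, let $\varrho$ satisfy (2), and let the errors be i.i.d. with zero mean and finite positive variance. Then for every $\varepsilon>0$,*

$$\lim_{z\to\infty}\ \sup_{n,f}\ P\Big(d_{\widehat N}>(1+\varepsilon)\min_{N\le n}d_N+\frac zn\Big)=0,$$

*and the criterion is asymptotically optimal.*

Proof. Let $\varepsilon<1/6$. We have $\sigma^2N\le2q_N+2Y_\varepsilon$, whence $|q_N-\sigma^2N|\le2\varepsilon q_N+2Y_\varepsilon$. By (4),

$$|\Gamma_N-L_N|\le6\varepsilon L_N+2Z_\varepsilon+4Y_\varepsilon,$$

and so

$$(1-6\varepsilon)L_{\widehat N}\le(1+6\varepsilon)\min_NL_N+4Z_\varepsilon+8Y_\varepsilon.\tag{10}$$

Since $\varepsilon$ is arbitrary, Lemmas 2.1 and 3.2 give the first assertion.

For (1) it remains to show that $\min_NL_N\to\infty$ in probability. Fix $N_0$. For $N\ge N_0$ we have $L_N\ge\sigma^2N_0/2-Y_{1/2}$, and for $N\le N_0$ we have $L_N\ge b_{N_0}$. The function $f$ and a basis of $V_{N_0}$ are linearly independent modulo $\varrho$-null sets. They remain so on $\{|f|\le A\}$ for large $A$. The law of large numbers for their Gram matrix on this set gives $\liminf b_{N_0}/n>0$ a.s. As $N_0$ is arbitrary, the proof is complete. ∎

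**4. Densities violating the Szegő condition.** We first show how a single large error at a point of high leverage makes $q_N$ large.

LEMMA 4.1. *Let $\sigma=1$, $T>0$ and $N_*\ge1$. Let $N(\cdot)$ be a Borel function on $A\subset\mathbb T$ with integer values in $[N_*,n]$ such that*

$$P\big(h_1^{N(\theta)}<N(\theta)/T\ \big|\ \theta_1=\theta\big)\le\alpha\qquad\text{for }\theta\in A .$$

*Put $\kappa=nP(\theta_1\in A)P(\eta_1^2\ge16T)$. Then, with probability at least $1-4/\kappa-2\alpha-2/N_*$, we have $q_N\ge9N$ for some $N\in[N_*,n]$.*

Proof. Call $i$ *marked* if $\theta_i\in A$ and $\eta_i^2\ge16T$. The number of marked indices is binomial with mean $\kappa$, so it exceeds $\kappa/2$ with probability at least $1-4/\kappa$.

For a marked $i$ put $N=N(\theta_i)$ and $h=h_i^N$. If $h>0$, projecting $\eta$ on the $i$th column of $H_N$ gives

$$\sqrt{q_N}\ge\sqrt h\,|\eta_i|-|\xi_i|,\qquad\xi_i=h^{-1/2}\sum_{l\ne i}(H_N)_{il}\eta_l .$$

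Given the points and $\eta_i$, we have $E\xi_i^2\le1$. Thus $q_N\ge9N$ unless $h<N/T$ or $|\xi_i|>\sqrt N$. The expected number of marked indices with one of these two defects is at most $\kappa(\alpha+1/N_*)$. By Markov's inequality, their number reaches $\kappa/2$ with probability at most $2\alpha+2/N_*$. ∎

High leverage will be produced by masses $1,\frac12,\ldots,\frac1M$ placed near a geometric sequence of points and repeated periodically. Each mass is resolved at its own order, and the ratio of leverage to order has the same lower bound for all of them. Their total $\ell(M)=\sum_{l\le M}1/l$ supplies the logarithm in (2).

LEMMA 4.2. *For every $M\ge1$ there are disjoint arcs $B_1,\ldots,B_M$ with the following property. Put*

$$\chi_M=\sum_{l\le M}\frac{\mathbf 1_{B_l}}{l\,\mu(B_l)} .$$

*If $R$ is a multiple of $M^2$ and $R\theta\in B_l$, then there is a complex trigonometric polynomial $p$ of degree at most $(3lR-1)/2$ such that*

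(a) $|p(\theta)|\ge1/2$;

(b) $|p(x)|\le8^{M^2}|D_R(x-\theta)|$ *for all $x$;*

(c) $|p(x)|\le|D_R(x-\theta)|$ *outside a set of measure at most $8M^2/R$;*

(d) $\int|p(x)|^2\chi_M(Rx)\,d\mu(x)\le14/(lR)$.

Proof. Let $a_l=\exp(\mathrm i2^{-l})$ and

$$Q_l(z)=\frac{z-1}{a_l-1}\prod_{1\le s<l}\frac{z-a_s}{a_l-a_s}.$$

Each denominator has modulus at least $(2/\pi)2^{-l}$. Hence $|Q_l|\le(\pi2^l)^l\le8^{M^2}$ on the unit circle for $l\le M$. Clearly $Q_l(a_l)=1$, and $Q_l(a_r)=0$ for $r<l$. For $r>l$, concavity of the sine gives

$$|Q_l(a_r)|\le\frac\pi2\,2^{l-r}\prod_{s<l}(1-2^{s-l})^{-1}\le6\cdot2^{l-r}.$$

Thus $\sum_r|Q_l(a_r)|^2/r\le13/l$. Choose disjoint arcs $B_l$ around $2^{-l}$ so short that, for all $l\le M$,

$$|Q_l(e^{\mathrm ix})|\ge\tfrac12\ \text{ on }B_l,\qquad\int|Q_l(e^{\mathrm ix})|^2\chi_M(x)\,d\mu\le14/l .$$

The product

$$Q_l(e^{\mathrm iRx})\,D_R(x-\theta)\,D_{R/M^2}(x-\theta)^{M^2}$$

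is a polynomial in $e^{\mathrm ix}$ of degree at most $3lR-2$. Multiply it by an exponential which centres its frequencies, and call the result $p$.

Properties (a) and (b) are immediate. Property (c) holds because $|D_{R/M^2}(x)|\le1/8$ for $8\pi M^2/R\le|x|\le\pi$. Finally, the identity $\sum_{k<R}|D_R(x+2\pi k/R)|^2=1$ implies

$$\int|D_R(x-\theta)|^2G(Rx)\,d\mu=\frac1R\int G\,d\mu$$

for every integrable $G$, and this gives (d). ∎

THEOREM 4.1. *For the trigonometric or Legendre system, let $\varrho_0$ be a density violating (2). Let $0<\gamma<1$ and $\varepsilon_n\to0$, and let $f$ be continuous, and periodic in the trigonometric case. Then there are a density $\varrho\ge(1-\gamma)\varrho_0$, a symmetric error law with variance $1$ and integers $n_1<n_2<\cdots$ such that*

$$P(d_{\widehat N}\ge\varepsilon_n)\to1\qquad\text{along }n=n_k .$$

*If $\varrho_0$ is bounded and vanishes on a set of positive measure, then $\varrho$ can be chosen bounded.*

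Proof. *Construction.* Let $w_0$ correspond to $\varrho_0$. Choose disjoint Borel sets $E_1,E_2,\ldots$, contained in $(0,\pi)$ in the Legendre case, with

$$\int_{E_k}\log^+(1/w_0)\,d\mu=\infty .$$

This is possible because either $\mu\{w_0=0\}>0$, or the measure $\log^+(1/w_0)\,d\mu$ is infinite, $\sigma$-finite and nonatomic.

We define functions $\psi_k$ and sample sizes $n_k$ by induction, with $n_0=1$. At stage $k$ put

$$\delta=1/k,\qquad K=4^k,\qquad\tau=\gamma2^{-k}/(kn_{k-1}),$$

and fix an integer $\lambda\ge3K/\tau$. There are a Borel set $E\subset E_k$ and a bounded Borel function $M:E\to\{1,2,\ldots\}$ such that

$$\lambda M^3w_0\le\delta\ \text{ on }E,\qquad\int_E\ell(M)\,d\mu=K.\tag{11}$$

To see this, let $M^*=\lfloor(\delta/(\lambda w_0))^{1/3}\rfloor$, with $\ell(0)=0$ and $\ell(\infty)=\infty$. Since $\ell(M^*)\ge\log(M^*+1)$, the integral of $\ell(M^*)$ over $E_k$ is infinite. Truncate $M^*$ at a high level and restrict it to a suitable subset of $E_k\cap\{M^*\ge1\}$.

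Let $\nu$ be a large common multiple of the values of $M^3$. Put $n=n_k=\lambda\nu$, and on $E$ put

$$R=\nu/M,\qquad\psi_k(\theta)=\lambda^{-1}\chi_{M(\theta)}(R(\theta)\theta).$$

In the Legendre case extend $\psi_k$ evenly to $-E$. Elsewhere let $\psi_k=0$. Then $\psi_k$ is bounded by a number $C_k$ independent of $\nu$. By Fejér's lemma on rapidly oscillating periodic functions, $\int_E\psi_k\,d\mu\to K/\lambda$ as $\nu\to\infty$.

The function $U=w_0+\psi_1+\cdots+\psi_{k-1}+C_k$ is integrable and independent of $\nu$. Let $U_m$ equal $0$ on $\{\theta\in E:M(\theta)=m\}$ and $U$ elsewhere. Let $A$ be the set of $\theta\in E$ at which $\psi_k(\theta)>0$ and, with $M=M(\theta)$ and $R=R(\theta)$,

$$\lambda M\,64^{M^2}(F_R*U_M)(\theta)\le\delta,\qquad8^{M^2}|D_R(2\theta)|\le\tfrac14.\tag{12}$$

Both left-hand sides tend to zero in measure on $E$ as $\nu\to\infty$; for the first, use $F_R*U_m\to U_m$ in $L^1$. Hence for large $\nu$,

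$$\int\psi_k\,d\mu\le\tau,\qquad\int_A\psi_k\,d\mu\ge\frac K{2\lambda}.\tag{13}$$

Put $N_*=\nu/\max M$. The ratio $c=N_*/n$ does not depend on $\nu$. By the Weierstrass theorem we can fix $\nu$ so large that (13) holds, $n_k>n_{k-1}$, and

$$N_*\ge k,\qquad\varepsilon_n\le c,\qquad\inf_{v\in V_N}\|f-v\|_\infty^2\le c/3\quad\text{for }N\ge N_*.\tag{14}$$

Put $T_k=200\nu/\delta$. This completes stage $k$.

Let $\varrho$ correspond to

$$w=\Big(1-\sum_k\int\psi_k\,d\mu\Big)w_0+\sum_k\psi_k .$$

Then $\varrho$ is a density and $\varrho\ge(1-\gamma)\varrho_0$. For every $k$ let the error law put mass $2^{-k}/(32T_k)$ at each of the points $\pm4\sqrt{T_k}$, and let it put the remaining mass at $0$. Its variance is $1$.

*The leverages at stage $k$.* Fix $\theta\in A$ and write $M=M(\theta)$, $R=R(\theta)$. Then $R\theta\in B_l$ for some $l\le M$. Put $N(\theta)=3lR$, so that $N_*\le N(\theta)\le3\nu\le n$. Take $p$ from Lemma 4.2 and let $W=M/(\delta l)\ge1$. By Markov's inequality,

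$$P\Big(\sum_{i=2}^n|p(\theta_i)|^2>W\Big)\le n\int\min(1,|p|^2/W)\,w\,d\mu.\tag{15}$$

By (11) and the disjointness of the supports of the $\psi_r$,

$$w(x)\le\frac{\chi_M(Rx)}\lambda+\frac\delta{\lambda M^3}+U_M(x)+\sum_{r>k}\psi_r(x).$$

Since $n=\lambda MR$, these four terms contribute to (15) as follows.

- The first contributes at most $14M/(lW)=14\delta$, by (d).
- The second contributes at most $\delta RM^{-2}(8M^2/R+1/R)\le9\delta$, by (c).
- The third contributes at most $\delta$, by (b) and (12).
- The fourth contributes at most $n_k\sum_{r>k}\int\psi_r\,d\mu\le\delta$, by (13) at the later stages.

So the probability in (15) is at most $25\delta$.

In the trigonometric case we use $p$ in (3). With probability at least $1-25\delta$, given $\theta_1=\theta$, we get $h_1^{N(\theta)}\ge1/(1+4W)$.

In the Legendre case we use $p(x)+p(-x)$. Its modulus at $\theta$ is at least $1/4$, by (a), (b) and (12). Since $w$ is even, the bound for (15) applies also to the points $-\theta_i$. With probability at least $1-50\delta$ we get $h_1^{N(\theta)}\ge1/(1+64W)$.

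In both cases, with conditional probability at least $1-50\delta$,

$$h_1^{N(\theta)}\ge\frac{\delta l}{65M}\ge\frac{N(\theta)}{T_k}.$$

*The selected order.* Apply Lemma 4.1 with $T=T_k$ and $\alpha=50/k$. By (13),

$$\kappa\ge\frac{\nu K}2\cdot\frac{2^{-k}}{16T_k}=\frac{2^k}{6400k}\to\infty .$$

Hence, with probability tending to one, $q_N\ge9N$ for some $N\in[N_*,n]$. For this $N$ we have $3b_N\le cn=N_*$ by (14). Lemma 2.1 and (14) give $P(8Z_{1/4}\le N_*)\to1$. On the intersection of these events (5) yields $L_{\widehat N}\ge N_*$, that is, $d_{\widehat N}\ge c\ge\varepsilon_n$.

*Bounded densities.* If $\varrho_0$ vanishes on a set of positive measure, take all $E_k$ inside $\{w_0=0\}$, and in the Legendre case inside one compact subset of $(0,\pi)$. The first condition in (11) is then automatic, so $E$ and $M$ can be chosen before $\lambda$. Take $\lambda$ so large that also $\psi_k\le1$. Then $\sum_k\psi_k\le1$, and $\varrho$ is bounded whenever $\varrho_0$ is. ∎

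We can now combine the two directions.

THEOREM 4.2. *Consider the trigonometric or Legendre system, a density $\varrho_0$ and $0<\gamma<1$. The following conditions are equivalent:*

(i) *$\varrho_0$ satisfies the Szegő condition (2);*

(ii) *the Mallows–Akaike criterion is asymptotically optimal for every density $\varrho\ge(1-\gamma)\varrho_0$ and every error law with zero mean and finite positive variance.*

Proof. If $\varrho_0$ satisfies (2), so does every such $\varrho$, and Theorem 3.2 applies.

Otherwise let $f(x)=e^{\cos x}$. By analyticity, $f$ agrees with no element of any $V_N$ on a set of positive measure. For every density and every error law with variance $1$,

$$E\min_Nd_N\le r_n:=\min_{N\le n}\Big(\inf_{v\in V_N}\|f-v\|_\infty^2+\frac Nn\Big)\to0 .$$

Theorem 4.1 with $\varepsilon_n=\sqrt{r_n}$ gives a density and an error law for which (1) fails. ∎

**5. Conclusions.** Theorem 3.2 allows unbounded densities and zeros of infinite order. For example, a density proportional to $\exp(-|x-x_0|^{-\alpha})$, with $x_0$ an interior point and $\alpha>0$, satisfies (2) exactly when $\alpha<1$. On the other hand, the assumptions of [9, Theorem 3.1], namely a bounded density and finite variance, guarantee no rate of convergence for the selected estimator. By Theorem 4.1 this is so even for $f=0$, where $Ed_1=\sigma^2/n$.

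Consistency does survive under those assumptions. For any density, the bound $\sum_ih_i^N\zeta_i\le\sum_i\zeta_i$ can replace Theorem 3.1 in the proof of Lemma 3.2, and it gives $Y_\varepsilon=o_P(n)$. By (10) and [9, Theorem 3.1], $d_{\widehat N}\to0$ in probability whenever $\varrho$ is bounded and $f\in L^2[a,b]$.

Under (2), relation (1) remains true if $\sigma^2$ is replaced in the criterion by any consistent estimator. Indeed, this changes $\Gamma_N$ by $o_P(1)N$, and $\sigma^2N\le2L_N+2Y_{1/2}$. For bounded $\varrho$ and $f\in L^2[a,b]$ one may use $s_{N(n)}$, with $N(n)\to\infty$ and $N(n)/n\to0$.

Finally, Theorem 4.2 concerns a density together with its contaminations, which may be unbounded. It does not assert that optimality fails for every single density violating (2). We have not determined the exact condition when only bounded contaminations are admitted.

**References**

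[1] Y. Baraud, *Model selection for regression on a fixed design*, Probab. Theory Related Fields 117 (2000), 467–493.

[2] R. Bessonov and S. Denisov, *Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials*, J. Funct. Anal. 280 (2021), 109002.

[3] K.-C. Li, *Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set*, Ann. Statist. 15 (1987), 958–975.

[4] C. L. Mallows, *Some comments on $C_p$*, Technometrics 15 (1973), 661–675.

[5] A. Máté and P. Nevai, *Bernstein's inequality in $L^p$ for $0<p<1$ and $(C,1)$ bounds for orthogonal polynomials*, Ann. of Math. 111 (1980), 145–154.

[6] A. Máté, P. Nevai and V. Totik, *Szegő's extremum problem on the unit circle*, Ann. of Math. 134 (1991), 433–453.

[7] J. Peng, *Mallows-type model averaging: Non-asymptotic analysis and all-subset combination*, arXiv:2505.02637.

[8] B. T. Polyak and A. B. Tsybakov, *Asymptotic optimality of the $C_p$-test for the orthogonal series estimation of regression*, Theory Probab. Appl. 35 (1990), 293–306.

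[9] W. Popiński, *On least squares estimation of Fourier coefficients and of the regression function*, Appl. Math. (Warsaw) 22 (1993), 91–102.

[10] R. Shibata, *An optimal selection of regression variables*, Biometrika 68 (1981), 45–54.

[11] B. Simon, *The Christoffel–Darboux kernel*, Proc. Sympos. Pure Math. 79 (2008), 295–335; arXiv:0806.1528.
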